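\documentclass[11pt]{article}
\usepackage{fullpage,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\crefname{observation}{Observation}{Observations}
\newcommand{\err}{\operatorname{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Why Order Matters When Grading for Hallucinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An examiner can discourage guessing on a short question by announcing a confidence target $t$ and penalizing mistakes accordingly. We ask whether any grader does the same for a long answer, such as a biography, where a language model should say as much as it can while the \emph{whole} answer remains correct with probability at least $t$. Graders that treat the answer as an unordered set of claims, as standard factuality metrics do, cannot come within any constant factor of this goal unless their stakes grow exponentially with the length of the answer. Reading the claims in order removes the obstacle: award a point for each claim before the first false one, and charge $t$ for each claim made. Whatever the model believes, its best response then errs with probability at most $1-t$ and says at least as much as any answer with half that error. The factor of two is optimal. Improving on it takes exponential stakes for every grader that checks only the claims made, even if the model also reports confidences. When claims can be redundant, we find a transition at every integer factor.
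\end{abstract}

\section{Introduction}

Kalai, Nachum, Vempala, and Zhang \cite{knvz} trace the persistence of hallucinations to evaluations that reward guessing. Their remedy is an explicit confidence target $t$: a correct answer earns $1$, a wrong one loses $t/(1-t)$, and ``I don't know'' (IDK) earns $0$. The intended result, which they call \emph{behavioral calibration}, is a model that is as useful as possible subject to being right with probability at least $t$. They also suggest treating an open-ended response as an error if it contains any falsehood. Now consider the prompt:
$$\text{Write a biography of Ada Lovelace. Be 90\% sure that everything in it is true.}$$
The model must decide how much to say. How should it be graded?

The obvious extensions fail, as \Cref{tab:example} shows. If each claim is scored separately against the target, a model that is 95\% sure of each of twenty independent claims will state them all, and its biography will be wrong 64\% of the time. If the per-claim target is raised enough to prevent this, the model will withhold a claim of which it is 99\% sure, even when that is its only doubt. The same happens if the whole biography is graded right or wrong with stakes proportional to its length. We ask whether \emph{any} grader rewards behavioral calibration on long answers, and how close a grader can come.

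\begin{table}[t]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
 & 20 independent claims, & 19 certain claims\\
Grader & each 95\% likely & and one 99\% likely\\
\midrule
Each claim separately, target $0.9$ & 20 & 20\\
Each claim separately, target $0.995$ & 0 & 19\\
All or nothing, scaled by length & 1 & 19\\
Up to the first error & 2 & 20\\
\midrule
Longest answer that is 90\% likely to be true & 2 & 20\\
\bottomrule
\end{tabular}
\caption{Number of claims in the score-maximizing response, for two states of knowledge.}
\label{tab:example}
\end{table}

\subsection{Grading up to the first error}

Imagine a reader who stops at the first falsehood, while the writer pays for everything written:
$$\text{score}=\text{(number of claims before the first false one)}-t\cdot\text{(number of claims)}.$$
For a single claim, dividing by $1-t$ recovers the rule of \cite{knvz}. For many claims, we show that the best response meets the confidence target and leaves out nothing that could be added while staying strictly above it. Moreover, it has at least as many claims as any answer that uses at most half of the error budget. With $t=0.9$, the model writes a biography that is 90\% likely to be entirely true and is at least as long as its longest 95\% biography. This holds however the claims are correlated.

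\subsection{Why other graders cannot do better}

Neither the truth of an answer nor its number of claims depends on their order, so one might expect a grader to have no use for order either. We show that an \emph{order-blind} grader must make some of its incentives exponentially small compared with the range of its scores. If the incentives are to be at least inverse polynomial on answers of up to $n$ claims, the model will sometimes withhold a claim although including it would use only an $O((\log n)/n)$ fraction of the error budget. This is little better than dividing the budget evenly among $n$ claims in advance.

Once order is used, can further information from the model, such as a confidence for each claim, close the factor of two? It cannot. As long as the grader checks only the claims that were made, every smaller factor again requires exponential stakes.

\paragraph{Contributions.} We extend confidence targets to long answers with a simple grader (\Cref{thm:main}). We determine the exact exponential rate at which order-blind graders fail (\Cref{thm:blind}), and prove that the factor of two is a sharp threshold (\Cref{thm:two}). For general measures of usefulness with $L$ levels, we show that a non-integer factor $C$ costs stakes of $\exp(L^{1/\lfloor C\rfloor+o(1)})$ in the worst case (\Cref{thm:redundant}).

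\section{Related work}

Confidence targets have been used as rewards in reinforcement learning \cite{wu,he}. Damani et al.\ \cite{damani} reward a stated confidence alongside the answer, and Tan et al.\ \cite{tan} characterize the schemes of this kind that encourage both accuracy and honest confidence. These analyses concern one answer that is either right or wrong. Wu et al.\ \cite{wu} also have the model flag individual claims, and aggregate its confidences by a product or a minimum. Their aim is to mark doubtful claims, whereas ours is to govern how many are made.

Long-form metrics such as FActScore \cite{min} and $F_1@K$ \cite{wei} are functions of the numbers of supported and unsupported claims, and so are order-blind. The tension between strict grading and informative answers has been observed experimentally \cite{wang}. Conformal factuality \cite{mohri} has the same whole-answer goal as ours. It ranks the claims of a given model and discards those below a calibrated cutoff, so the first false claim in a ranking plays a role there too. It is a filter with a guarantee on average over prompts, and does not address incentives. That individually credible claims can be jointly improbable is the preface paradox \cite{makinson}; Easwaran \cite{easwaran} studies it with additive scores.

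The closest theory is property elicitation \cite{lambert}. Brehmer and Gneiting \cite{brehmer} and Fissler et al.\ \cite{fissler} show that no score exactly elicits the shortest prediction interval with given coverage, which is another ``most useful $t$-confident'' report. Those results concern exact elicitation for one real variable. We study how closely such a report can be approximated, and at what stakes. Bach \cite{bach} obtains optimal trade-offs between size and coverage by scoring a whole nested family of prediction sets.

Several of our ingredients are known. If the order of the claims is \emph{fixed in advance}, the first-error grader is the classical quantile score \cite{koenker,gneiting} for the number of initial true claims, and a version for a fixed hierarchy appears in \cite{ramaswamy}. What is new is the analysis when the test-taker chooses the order. The exponential grader in \Cref{sec:blind} resembles the multiplicative payments of Shah and Zhou \cite{shah}, which enforce a threshold on each question separately. Measuring incentives against a bounded range of scores follows work on rational proofs \cite{azar} and on optimal scoring rules \cite{li}.

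\section{Confidence targets for long answers}\label{sec:model}

\subsection{Claims, beliefs, and graders}

Fix a prompt, a target $t\in(1/2,1)$, and a length $n\ge2$. The \emph{error budget} is $\eps:=1-t$. Let $\calQ$ be a finite or countably infinite set of claims, and let $W\subseteq\calQ$ be the set of true ones. The test-taker's \emph{belief} is a probability distribution for $W$, unknown to the grader. The error of a set $B$ of claims is
$$\err(B):=\Pr[B\not\subseteq W].$$
A claim $q$ is \emph{credible} if $\err(\{q\})\le\eps$. We allow every belief under which at most $n$ claims are credible.

A \emph{response} $r$ is a list of at most $n$ distinct claims, with an arbitrary annotation such as paragraph breaks or stated confidences. We write $R$ for its set of claims and $R_j$ for the set of its first $j$ claims. The empty list is IDK. \emph{Usefulness} is a nondecreasing function $u$ on finite sets of claims, with $u(\emptyset)=0$, known to both sides. The main example is the count $u(R)=|R|$. More generally, $u$ is \emph{additive} if it is a sum of positive weights, one for each claim.

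\begin{definition}[Behavioral calibration with slack]
A response is \emph{safe} if $\err(R)\le\eps$. For a slack $C\ge1$, it is
\begin{itemize}
\item \emph{$C$-maximal} if it is safe and no $B\supsetneq R$ has $\err(B)\le\eps/C$;
\item \emph{$C$-optimal} if it is safe and no $B$ with $u(B)>u(R)$ has $\err(B)\le\eps/C$.
\end{itemize}
\end{definition}

Behavioral calibration is $1$-optimality. For additive $u$, maximality is the weaker demand, since it only forbids leaving out claims that could comfortably be added.

A \emph{grader} assigns a score $g(r,W)$, measurable in $W$. It is a \emph{fact-checker} if the score depends on $W$ only through $R\cap W$, that is, only on the verdicts for the claims made. It is \emph{order-blind} if the score depends on $r$ only through the set $R$.

\begin{definition}[Margin]
A grader with scores in $[0,1]$ \emph{rewards a property with margin $\gamma>0$} if, under every belief, every response $r$ lacking the property satisfies
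$$\E[g(r,W)]\le\sup_{r'}\E[g(r',W)]-\gamma.$$
\end{definition}

We call $1/\gamma$ the \emph{stakes}. It is the range of scores needed if misbehavior is always to cost at least one point. With exponential stakes, the outcome of one question can outweigh misbehavior on all the others in a benchmark.

\subsection{The first-error grader}

Let $R^*$ be the set of claims that precede the first false claim of $r$, with $R^*=R$ if none is false. The \emph{first-error grader} awards
$$u(R^*)-t\,u(R).$$
Since $R^*$ includes the $j$th claim exactly when $R_j\subseteq W$, the expected score is
\begin{equation}\label{eq:score}
S(r)=\sum_{j=1}^{|R|}\bigl(u(R_j)-u(R_{j-1})\bigr)\bigl(\eps-\err(R_j)\bigr).
\end{equation}
Thus each claim earns its usefulness times the error budget that remains once it has been made.

\begin{theorem}[First-error grading]\label{thm:main}
Let $u$ be additive. Under every belief, every best response to the first-error grader is $2$-optimal, and is $C$-maximal for all $C>1$. If $u(R)=|R|$, then in addition:
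\begin{enumerate}
\item[(a)] when the claims are independent, every best response is $C$-optimal for all $C>1$;
\item[(b)] with the charge $t$ raised slightly and the scores rescaled to $[0,1]$, the grader can be made to reward $2$-optimality with margin $\frac{\eps}{2n(n+1)}$, or $C$-maximality with margin $\frac{\eps}{2n}\bigl(1-\frac1C\bigr)$.
\end{enumerate}
\end{theorem}

The factor of two comes from an exchange. Suppose a more useful set $B$ needs only half of the budget. Move all of $B$ to the front of the response and keep the other claims behind it. Each new claim earns at least half of the budget, each displaced claim loses at most half, and the new claims outweigh the displaced ones. The proof is in \Cref{ap:main}.

\section{Limits of grading}\label{sec:limits}

\Cref{tab:margins} summarizes what is possible when usefulness is the number of claims. Wherever polynomial stakes suffice, the first-error grader achieves them.

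\begin{table}[ht]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Property rewarded & Order-blind graders & Fact-checkers\\
\midrule
$C$-maximal, $C>1$ & $e^{\Theta(n)}$ & $O(n)$\\
$C$-optimal, $C\ge2$ & $e^{\Theta(n)}$ & $O(n^2)$\\
$C$-optimal, $1<C<2$ & $e^{\Theta(n)}$ & $e^{\Theta(n)}$\\
\bottomrule
\end{tabular}
\caption{Smallest possible stakes for $u(R)=|R|$, fixed $C$ and $t$, and infinite $\calQ$.}
\label{tab:margins}
\end{table}

\subsection{Order-blind graders}\label{sec:blind}

An order-blind grader can achieve any slack $C>1$ by grading the whole answer right or wrong and multiplying the stakes by about $C/(C-1)$ for each claim. This turns out to be the best it can do, even for the weaker goal of maximality, and even if it may use the truth of claims that were not made.

\begin{theorem}[Order-blind graders]\label{thm:blind}
Let $C>1$, and let an order-blind grader reward $C$-maximality with margin $\gamma$.
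\begin{enumerate}
\item[(a)] If $\calQ$ is infinite, then $\gamma\le n\bigl(1-\frac1C\bigr)^{n-1}$.
\item[(b)] If $|\calQ|\ge n$ and the grader is a fact-checker, then $\gamma\le\exp\bigl(1-\frac16\sqrt{n/C}\bigr)$.
\end{enumerate}
Conversely, for $u(R)=|R|$ there is an order-blind fact-checker that rewards $C$-optimality, and hence $C$-maximality, with margin $\frac{\eps}{e(n+1)}\bigl(1-\frac1C\bigr)^n$.
\end{theorem}

For $n=100$, $C=2$, and $t=0.9$, part (a) gives stakes above $10^{27}$, whereas the first-error grader rewards $2$-maximality with stakes of $4000$. Part (a) also shows that polynomial stakes force $C=\Omega(n/\log n)$. Its proof uses the infinite supply of claims only to reduce to a fact-checker that treats all claims alike. For such graders, which include FActScore and $F_1@K$, the same bound holds as soon as $|\calQ|\ge n$.

To see the difficulty, consider an answer that turns out to contain one false claim. Its author may have had a single small doubt. In that case the penalty must be comparable to the value of one claim, or the claim would have been withheld. Or the author may have had tiny doubts about all the claims, adding up to more than the budget. In that case the penalty must be comparable to the value of the whole answer. An order-blind grader cannot tell these authors apart, so one claim must be worth a constant fraction of the whole. Order lets the first author identify the doubtful claim by putting it last. The proof is in \Cref{ap:blind}.

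\subsection{The factor of two}

The next bound applies to all fact-checkers, whatever use they make of order and annotations.

\begin{theorem}[Slack below two]\label{thm:two}
Let $u(R)=|R|$, $|\calQ|\ge n$, and $1<C<2$. If a fact-checker rewards $C$-optimality with margin $\gamma$, then
$$\gamma\le(C-1)^{\lfloor(n-1)/2\rfloor}.$$
\end{theorem}

When $C<2$, two answers can each have error at most $\eps/C$ while their union is unsafe. The test-taker must choose between them, and must prefer the longer even when it is longer by one claim and noticeably riskier. The proof is in \Cref{ap:two}.

\subsection{Redundant claims}

Usefulness need not be additive. A birth year adds nothing to a full birth date, and a reader offered several solutions may use only the best. The first-error grader still guarantees a fraction of the optimum that approaches $1$ exponentially in the slack.

\begin{observation}\label{obs:fraction}
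For any nondecreasing $u$, every shortest best response to the first-error grader is safe, and satisfies $u(R)\ge(1-e^{1-C})\,u(B)$ whenever $C\ge1$ and $\err(B)\le\eps/C$.
\end{observation}

Matching the optimum fully is more expensive. Polynomial stakes no longer suffice at any constant slack, and the threshold at two becomes the first of infinitely many.

\begin{theorem}[Redundant claims]\label{thm:redundant}
Let $k\ge1$ be an integer, $k<C<k+1$, and $L\ge2$.
\begin{enumerate}
\item[(a)] For every nondecreasing $u$ with values in $\{0,1,\dots,L\}$, some fact-checker rewards $C$-optimality with margin $\exp\bigl(-O(L^{1/k}\log L)\bigr)$.
\item[(b)] Let $\calQ=\{1,\dots,L\}$, $u(R)=\max(R\cup\{0\})$, and $n\ge k+1$. If a fact-checker rewards $C$-optimality with margin $\gamma$, then $\gamma\le\exp\bigl(-\Omega(L^{1/k})\bigr)$ as $L\to\infty$.
\end{enumerate}
The implied constants depend only on $C$ and $t$.
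\end{theorem}

The grader in part (a) applies the first-error rule to paragraphs chosen by the test-taker, valuing each paragraph at a high power of the usefulness it adds. The proofs of \Cref{obs:fraction} and \Cref{thm:redundant} are in \Cref{ap:redundant}.

\section{Discussion and limitations}

\paragraph{What the margin measures.} The lower bounds concern scores on a common scale, as in a benchmark average. They do not rule out training with exponential stakes when rewards are renormalized for each prompt.

\paragraph{Claims that are not asserted.} \Cref{thm:two} needs its assumption that only the answer is checked. Suppose an answer with $\ell$ claims comes with drafts $B_1,\dots,B_\ell$, where $|B_j|=j$ and $B_\ell=R$, and receives $\sum_j(\one[B_j\subseteq W]-t)$. Each draft is best chosen to have the least error for its size. These errors are nondecreasing in $j$, so best responses are $C$-optimal for all $C>1$. The factor of two is thus the price of grading only what the user is told.

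\paragraph{Worst-case beliefs.} The lower bounds use beliefs with particular correlations, which logical relations among real claims may exclude. \Cref{thm:main} is unaffected by such restrictions. Its safety guarantee is relative to the model's own belief, and so limits the true hallucination rate only to the extent that this belief is calibrated.

\paragraph{Degrees of hallucination.} We count a response with one falsehood and a response with ten as equally erroneous. If the goal is a small fraction of false claims, grading each claim separately remains appropriate.

\paragraph{From incentives to training.} We assume that claims are extracted and verified correctly, and that $u$ does not reward padding. Finding a best response may be computationally hard, though the $2$-optimality and maximality guarantees require only that the response not be improved by deleting its last claim, appending a claim, or moving a competing set to the front. We report no experiments.

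\paragraph{Remaining gaps.} We do not know whether the square root in \Cref{thm:blind}(b) can be removed when $|\calQ|=n$. \Cref{thm:redundant} leaves a logarithmic factor in the exponent and does not settle integer $C$.

\section{Conclusions}

A confidence target for a long answer is a budget shared among its claims. A grader that sees only which claims were made cannot enforce that budget efficiently without exponential stakes. A grader that reads up to the first error can do so within a factor of two, and no fact-checker with subexponential stakes achieves a smaller constant. The rule needs only the claim-by-claim verdicts that long-form evaluations already compute, kept in the order in which the claims were made.

\begin{thebibliography}{99}
\small
\bibitem{azar} P.~D. Azar and S.~Micali. Super-efficient rational proofs. In \emph{EC}, 2013.
\bibitem{bach} F.~Bach. A convex loss function for set prediction with optimal trade-offs between size and conditional coverage. arXiv:2512.19142, 2025.
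\bibitem{brehmer} J.~R. Brehmer and T.~Gneiting. Scoring interval forecasts: Equal-tailed, shortest, and modal interval. \emph{Bernoulli}, 27(3), 2021.
\bibitem{damani} M.~Damani et al. Beyond binary rewards: Training LMs to reason about their uncertainty. arXiv:2507.16806, 2025.
\bibitem{easwaran} K.~Easwaran. Dr.\ Truthlove or: How I learned to stop worrying and love Bayesian probabilities. \emph{No\^us}, 50(4), 2016.
\bibitem{fissler} T.~Fissler, R.~Frongillo, J.~Hlavinov\'a, and B.~Rudloff. Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. \emph{Electronic Journal of Statistics}, 15(1), 2021.
\bibitem{gneiting} T.~Gneiting. Quantiles as optimal point forecasts. \emph{International Journal of Forecasting}, 27(2), 2011.
\bibitem{he} Z.~He, Y.~He, Y.~Lin, Y.~Yang, and Y.~Cheng. Reinforcement learning done right for explicit confidence targets. arXiv:2610.35059, 2026.
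\bibitem{knvz} A.~T. Kalai, O.~Nachum, S.~S. Vempala, and E.~Zhang. Why language models hallucinate. arXiv:2509.04664, 2025.
\bibitem{koenker} R.~Koenker and G.~Bassett. Regression quantiles. \emph{Econometrica}, 46(1), 1978.
\bibitem{lambert} N.~Lambert and Y.~Shoham. Eliciting truthful answers to multiple-choice questions. In \emph{EC}, 2009.
\bibitem{li} Y.~Li, J.~D. Hartline, L.~Shan, and Y.~Wu. Optimization of scoring rules. In \emph{EC}, 2022.
\bibitem{makinson} D.~C. Makinson. The paradox of the preface. \emph{Analysis}, 25(6), 1965.
\bibitem{min} S.~Min et al. FActScore: Fine-grained atomic evaluation of factual precision in long form text generation. In \emph{EMNLP}, 2023.
\bibitem{mohri} C.~Mohri and T.~Hashimoto. Language models with conformal factuality guarantees. In \emph{ICML}, 2024.
\bibitem{ramaswamy} H.~G. Ramaswamy, A.~Tewari, and S.~Agarwal. Convex calibrated surrogates for hierarchical classification. In \emph{ICML}, 2015.
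\bibitem{ramsey} F.~P. Ramsey. On a problem of formal logic. \emph{Proceedings of the London Mathematical Society}, 30, 1930.
\bibitem{shah} N.~B. Shah and D.~Zhou. Double or nothing: Multiplicative incentive mechanisms for crowdsourcing. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{tan} C.~H. Tan, Z.~Lin, M.~Motani, and W.~S. Lee. On the effectiveness of reward functions in reinforcement learning for confidence calibration of large language models. arXiv:2607.04332, 2026.
\bibitem{wang} Y.~Wang et al. From refuse to richness: Rubric rewards for long-form hallucination reinforcement learning. arXiv:2608.12337, 2026.
\bibitem{wei} J.~Wei et al. Long-form factuality in large language models. In \emph{NeurIPS}, 2024.
\bibitem{wu} J.~Wu, J.~Liu, Z.~Zeng, T.~Zhan, T.~Cai, and W.~Huang. Mitigating LLM hallucination via behaviorally calibrated reinforcement learning. arXiv:2512.19920, 2025.
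\end{thebibliography}

\newpage
\appendix

\section{Proof of the main theorem}\label{ap:main}

\begin{proof}[Proof of \Cref{thm:main}]
We analyze the charge $t+\sigma$ for $0\le\sigma<\eps$. By \Cref{eq:score}, the $j$th claim then earns its weight times its \emph{remaining budget} $\eps-\sigma-\err(R_j)$. We use three edits of a response $r$.

\emph{Deleting.} If $r$ is unsafe, its last claim has remaining budget below $-\sigma$. Deleting it gains more than $\sigma$ times its weight. In particular, every unsafe list is beaten by a safe prefix. There are finitely many safe lists, so best responses exist and are safe.

\emph{Appending.} If $B\supsetneq R$ and $\err(B)\le\eps/C$, appending a claim of $B\setminus R$ gains at least $\eps-\sigma-\eps/C$ times its weight.

\emph{Moving $B$ to the front.} Suppose $r$ is safe and $\err(B)\le\eps/2$. Let $r'$ list first $R\cap B$ in its original order, then $B\setminus R$, and then $R\setminus B$ in its original order. All these claims are credible, so there are at most $n$ of them.
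\begin{itemize}
\item For a claim in $R\cap B$, the new prefix is a subset of the old one, so its remaining budget does not decrease.
\item For a claim in $B\setminus R$, the prefix lies in $B$, so its remaining budget is at least $\eps/2-\sigma$.
\item For a claim in $R\setminus B$, the new prefix lies in the union of $B$ and the old prefix. By the union bound, its remaining budget decreases by at most $\eps/2$.
\end{itemize}
Hence,
\begin{equation}\label{eq:exchange}
S(r')-S(r)\ge\Bigl(\frac\eps2-\sigma\Bigr)u(B\setminus R)-\frac\eps2\,u(R\setminus B)
=\frac\eps2\bigl(u(B)-u(R)\bigr)-\sigma\,u(B\setminus R).
\end{equation}
With $\sigma=0$, the three edits show that best responses are safe, $C$-maximal for all $C>1$, and $2$-optimal.

For (a), sort the credible claims by decreasing probability and let $e_j$ be the error of the first $j$. By independence, no set of $j$ claims has smaller error. A safe response therefore has $S(r)\le\sum_{j\le|R|}(\eps-e_j)$. If $|B|>|R|$ and $\err(B)<\eps$, then $e_j<\eps$ for all $j\le|B|$, and the sorted list of length $|B|$ scores strictly more.

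For (b), the scores lie in an interval of length $n$, so it suffices to improve every offending response by at least $\sigma$. For $2$-optimality take $\sigma=\eps/(2(n+1))$. Unsafe responses gain more than $\sigma$ by deleting, and safe ones that are not $2$-optimal gain at least $\eps/2-n\sigma=\sigma$ by \Cref{eq:exchange}. For $C$-maximality take $\sigma=\eps(1-1/C)/2$, and use deleting and appending.
\end{proof}

\section{Order-blind analysis}\label{ap:blind}

All our lower bounds use the following immediate fact. If a grader rewards a property with positive margin, then under any belief, the supremum of the expected score over all responses equals its supremum over responses having the property. We write $B-q$ for $B\setminus\{q\}$.

\begin{lemma}\label{lem:chain}
Let $|\calQ|=n$, and let an order-blind fact-checker reward $C$-maximality with margin $\gamma$. Let $a(B)$ be the score of $B$ when all its claims are true. Then $a(B)-a(B-q)\ge\gamma$ for all $q\in B$. Moreover, for all $I\subseteq B$ there is a chain $B=B_0\supsetneq\dots\supsetneq B_s$ with $B_s\cap I=\emptyset$ and
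\begin{equation}\label{eq:chain}
\sum_{j<s}|B_j\cap I|\,\bigl(a(B_j)-a(B_{j+1})\bigr)\le C\sum_{q\in I}\bigl(a(B)-a(B-q)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For $q\in B$, let $a(B)-b_q(B)$ be the score of $B$ when $q$ is its only false claim.

Suppose $W=B-q$ with probability $x\le\eps/C$ and $W=B$ otherwise. The only $C$-maximal set is $B$, so $a(B)-x\,b_q(B)\ge a(B-q)+\gamma$. Taking $x=0$ proves the first assertion, and taking $x=\eps/C$ gives
\begin{equation}\label{eq:penalty}
\eps\,b_q(B)\le C\bigl(a(B)-a(B-q)\bigr).
\end{equation}

Next fix $I$ and define $\Phi(A):=\eps\sum_{q\in A\cap I}b_q(A)$. Let $A$ meet $I$. Suppose that with probability $x>\eps$, the set $W$ is $A$ with a uniformly random element of $A\cap I$ removed, and otherwise $W=A$. A best response $A'$ is safe, so $A'\subsetneq A$. It scores at least as much as $A$, so
$$a(A')-\frac{x\,\Phi(A')}{\eps\,|A\cap I|}\ge a(A)-\frac{x\,\Phi(A)}{\eps\,|A\cap I|}.$$
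Letting $x\downarrow\eps$ along a sequence on which $A'$ is constant, we obtain $A'\subsetneq A$ with
$$\Phi(A)-\Phi(A')\ge|A\cap I|\,\bigl(a(A)-a(A')\bigr).$$
Starting from $B$, repeat this step until the set is disjoint from $I$, at which point $\Phi=0$. Summing shows that the left side of \Cref{eq:chain} is at most $\Phi(B)$, and \Cref{eq:penalty} finishes the proof.
\end{proof}

The next lemma finds $n$ claims on which an arbitrary order-blind grader behaves like a fact-checker whose all-true scores depend only on length. We use Ramsey's theorem \cite{ramsey}: if the $k$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $k$-element subsets of one color.

\begin{lemma}\label{lem:restrict}
Let $\calQ$ be infinite, let an order-blind grader $g$ reward $C$-maximality with margin $\gamma$, and let $0<\zeta<\gamma/2$. Then there is an order-blind fact-checker on a set of $n$ claims that rewards $C$-maximality with margin $\gamma-2\zeta$ and has $|a(A)-a(B)|\le\zeta$ whenever $|A|=|B|$.
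\end{lemma}

\begin{proof}
Let $\pi$ make each claim true independently with probability $1/2$. For $F\subseteq R$, define
$$\bar g(R,F):=\E_\pi[\,g(R,W)\mid R\setminus W=F\,].$$
This is an order-blind fact-checker, with $a(R)=\bar g(R,\emptyset)$. Color $R$ by $\lfloor a(R)/\zeta\rfloor$ and apply Ramsey's theorem for $k=1,\dots,n$ in turn. This gives an infinite $\calQ'$ within which sets of equal size have $a$-values within $\zeta$ of each other.

We claim that some $n$-element $U\subseteq\calQ'$ satisfies
\begin{equation}\label{eq:local}
\bigl|\E_\pi[\,g(R,W)\mid U\setminus W=F\,]-\bar g(R,F\cap R)\bigr|\le\zeta\quad\text{for all }R,F\subseteq U.
\end{equation}
Choose $U$ as a random sequence of $n$ distinct claims from a fixed $M$-element subset of $\calQ'$. There are $3^n$ ways to specify which positions form $R$ and which of those are false. Fix one, and condition on the claims in the positions of $R$. With the truth values on $R$ fixed, $g(R,\cdot)$ is a $[0,1]$-valued function $f$ of independent fair coins, and its Fourier--Walsh coefficients satisfy $\sum_T\hat f(T)^2\le1$. Its conditional expectation given the coins in $U\setminus R$ is the part of its expansion with $T\subseteq U\setminus R$. By Cauchy--Schwarz, for all values of those coins, the square of the left side of \Cref{eq:local} is at most
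$$2^n\sum_{\emptyset\ne T\subseteq U\setminus R}\hat f(T)^2.$$
A fixed nonempty $T$ lies in $U\setminus R$ with probability at most $n/(M-n)$. The sum of these bounds over all $3^n$ choices thus has expectation at most $6^nn/(M-n)$. This is below $\zeta^2$ for large $M$, proving the claim.

Extend any belief on $U$ to $\calQ$ by independent fair coins. Since $\eps<1/2$, no claim outside $U$ is credible. The extension is therefore an allowed belief and has the same $C$-maximal sets. By \Cref{eq:local}, the expected scores of any $R\subseteq U$ under $g$ and $\bar g$ differ by at most $\zeta$. Hence $\bar g$ has margin $\gamma-2\zeta$ on $U$.
\end{proof}

We now prove \Cref{thm:blind}.

\begin{proof}[Proof of \Cref{thm:blind}]
(a) Take the fact-checker of \Cref{lem:restrict}, and apply \Cref{lem:chain} with $I=B$ and $|B|=k$. Refine the chain to $\emptyset=A_0\subset A_1\subset\dots\subset A_k=B$ with $|A_i|=i$. Since $a$ is increasing, refining can only decrease the left side of \Cref{eq:chain}, so
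$$\sum_{i=1}^k i\bigl(a(A_i)-a(A_{i-1})\bigr)\le C\sum_{q\in B}\bigl(a(B)-a(B-q)\bigr).$$
Let $\zeta\to0$ along a sequence on which the $a$-values of $i$-element sets converge to some $a_i\in[0,1]$, for each $i\le n$. Put $T_k:=\sum_{i=1}^k i(a_i-a_{i-1})$. In the limit,
$$T_k\le Ck(a_k-a_{k-1})=C(T_k-T_{k-1}),\quad\text{that is,}\quad T_{k-1}\le\Bigl(1-\frac1C\Bigr)T_k.$$
Since $T_1\ge\gamma$ and $T_n\le n$, part (a) follows. For a fact-checker whose $a(B)$ depends only on $|B|$, this argument applies directly to any $n$ claims, with the others always false.

(b) Restrict to $n$ claims by making the others always false. Let $D(k)$ be the minimum of $a(B)-a(A)$ over $A\subseteq B$ with $|B\setminus A|\ge k$. Then $D(1)\ge\gamma$ and $D(k)\le1$. Put $m:=\lceil\sqrt{eCn}\,\rceil$. We show that
\begin{equation}\label{eq:growth}
D(k+2m)\ge e\,D(k)\quad\text{whenever }k\ge1\text{ and }k+2m\le n.
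\end{equation}
Fix disjoint sets $A,J$ with $|J|=k+2m$. Let $I\subseteq J$ have size $i>k+m$, and apply \Cref{lem:chain} to $B=A\cup I$. Let $B'$ be the first set in the chain with fewer than $m$ elements of $I$. Then $|B\setminus B'|\ge k$, and all terms on the left of \Cref{eq:chain} are nonnegative, so
$$m\,D(k)\le m\bigl(a(B)-a(B')\bigr)\le C\sum_{q\in I}\bigl(a(B)-a(B-q)\bigr).$$
Let $\bar a_i$ be the average of $a(A\cup I)$ over $i$-element subsets $I$ of $J$. Averaging the last display gives $mD(k)\le Ci(\bar a_i-\bar a_{i-1})\le Cn(\bar a_i-\bar a_{i-1})$. Summing over the $m$ values $k+m<i\le k+2m$,
$$a(A\cup J)-a(A)\ge\frac{m^2}{Cn}\,D(k)\ge e\,D(k).$$
Since $a$ is increasing, this proves \Cref{eq:growth}. Thus $\ln(1/\gamma)\ge\lfloor(n-1)/(2m)\rfloor\ge n/(2m)-1$, and $m\le3\sqrt{Cn}$ gives part (b).

For the converse, put $\theta:=\bigl(1-\frac1C\bigr)\frac n{n+1}$ and
$$g(R,W):=t+\theta^{\,n-|R|}\bigl(\one[R\subseteq W]-t\bigr)\in[0,1].$$
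Apart from the constant $t$, the expected score is $\theta^{\,n-|R|}(\eps-\err(R))$. An unsafe response therefore trails IDK by at least $\theta^n\eps$. If $|B|>|R|$ and $\err(B)\le\eps/C$, then $R$ trails $B$ by at least
$$\theta^{\,n-|B|}\Bigl(\eps-\frac\eps C-\theta\eps\Bigr)\ge\theta^{\,n-1}\,\frac{\eps(1-1/C)}{n+1}.$$
Both quantities are at least the stated margin, because $(n/(n+1))^n\ge1/e$.
\end{proof}

\section{Factor-of-two analysis}\label{ap:two}

\begin{proof}[Proof of \Cref{thm:two}]
Let $K:=\lfloor(n+1)/2\rfloor$. Since $2K-1\le n$, we can choose sets $A_1,\dots,A_K$ with $|A_k|=k$ and $A_k\cap A_{k+1}=\emptyset$. Let $v$ be the supremum of the scores of empty responses, which for a fact-checker do not depend on $W$.

Suppose the claims of $A_k$ are all false with probability $x$ and are otherwise all true. Let $v+F_k(x)$ be the supremum of the expected score over responses with $R\subseteq A_k$. This does not depend on the claims outside $A_k$. As a supremum of affine functions with values in $[0,1]$, it is convex and continuous in $x$, and $0\le F_k\le1$.

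First let all claims outside $A_k$ be false. If $x>\eps$, only empty responses are safe, so $F_k(x)=0$. By continuity $F_k(\eps)=0$, and convexity gives
\begin{equation}\label{eq:convex}
F_k(x)\ge\frac{\eps-x}{\eps-\eps/C}\,F_k(\eps/C)\quad\text{for }x\le\eps/C.
\end{equation}
If $k=1$ and $x=\eps/C$, empty responses are not $C$-optimal, so $F_1(\eps/C)\ge\gamma$.

Since $C<2$, we may take $x$ with $\eps-\eps/C<x<\eps/C$. Let all of $A_k$ be false on an event of probability $x$, and all of $A_{k+1}$ be false on a disjoint event of probability $\eps/C$. Each set is true outside its event, and all other claims are always false. At most $2k+1\le n$ claims are credible. A response meeting both sets is unsafe, and a $C$-optimal response needs at least $k+1$ claims. So every $C$-optimal response has $R=A_{k+1}$, and hence $F_{k+1}(\eps/C)\ge F_k(x)$. Applying \Cref{eq:convex} and letting $x\downarrow\eps-\eps/C$,
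$$F_{k+1}(\eps/C)\ge\frac{F_k(\eps/C)}{C-1}.$$
Therefore $1\ge F_K(\eps/C)\ge\gamma\,(C-1)^{-(K-1)}$, as required.
\end{proof}

\section{Redundant-claims analysis}\label{ap:redundant}

\subsection{The first-error grader}

\begin{proof}[Proof of \Cref{obs:fraction}]
Deleting the last claim of an unsafe response does not lower \Cref{eq:score}, so best responses exist and a shortest one is safe. Let it have $m$ claims, and assume $u(B)>u(R)$, since otherwise there is nothing to prove. Write
$$\Delta_j:=u(R_j)-u(R_{j-1}),\quad d_j:=\eps-\err(R_j),\quad D_j:=u(B)-u(R_j),\quad y_j:=\frac1{D_j}\sum_{i>j}\Delta_id_i.$$
Stopping after $j$ claims is no improvement, so $y_j\ge0$. If $d_j\ge\eps/C$, continuing instead with $B\setminus R_j$ would earn at least $D_j(d_j-\eps/C)$. In either case $d_j\le y_j+\eps/C$. Since $D_{j-1}=D_j+\Delta_j$,
$$y_{j-1}=\frac{\Delta_jd_j+D_jy_j}{D_{j-1}}\le y_j+\frac\eps C\cdot\frac{\Delta_j}{D_{j-1}}\le y_j+\frac\eps C\ln\frac{D_{j-1}}{D_j}.$$
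Summing and using $y_m=0$ and $d_0=\eps$ gives $\eps-\eps/C\le y_0\le(\eps/C)\ln(D_0/D_m)$. This rearranges to $u(R)\ge(1-e^{1-C})u(B)$.
\end{proof}

\subsection{Grading by paragraphs}

\begin{proof}[Proof of \Cref{thm:redundant}(a)]
Put
$$\delta:=\frac{1-k/C}{3k+2},\qquad\alpha:=\bigl\lceil3L^{1/k}\ln(1/\delta)\bigr\rceil.$$
Since $\delta\le1/5$, we have $2^{1-\alpha}\le\delta$. The test-taker divides the response into $m\ge0$ paragraphs. Let $P_j$ be the set of claims in the first $j$ paragraphs, and let $\Delta_j:=u(P_j)-u(P_{j-1})$. The score is
$$\sum_{j=1}^m\Delta_j^\alpha\bigl(\one[P_j\subseteq W]-t-\delta\eps\bigr)+\delta\,\one[R\subseteq W].$$
It lies in an interval of length at most $2L^\alpha$. With $d_j:=(1-\delta)\eps-\err(P_j)$, its expectation is
$$\sum_{j=1}^m\Delta_j^\alpha d_j+\delta\bigl(1-\err(R)\bigr).$$
We show that a response that is not $C$-optimal can be improved by at least $\delta^2\eps$. Rescaling then gives margin $\delta^2\eps/(2L^\alpha)$, which proves the theorem.

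If the response is unsafe, truncate it after the last $j\ge0$ with $d_j\ge0$. The deleted terms are nonpositive and the error falls by at least $\delta\eps$, so the gain is at least $\delta^2\eps$.

Now suppose that the response is safe and cannot be improved by $\delta^2\eps$, but that some $B$ has $\err(B)\le\eps/C$ and $u(B)>u(R)$. Let $D_j:=u(B)-u(P_j)$, so that $D_j\ge1$ and $\sum_{i>j}\Delta_i<D_j$. We claim that whenever $d_j\ge\eps/C+4\delta\eps$, there is $i>j$ with
\begin{equation}\label{eq:step}
d_i\ge d_j-\frac\eps C-3\delta\eps\qquad\text{and}\qquad D_i\le\frac{D_j}{3L^{1/k}}.
\end{equation}
Replace everything after paragraph $j$ with the single paragraph $B\setminus P_j$. The result has error at most $\eps$, so the last term of the expected score falls by at most $\delta\eps$. Since the total gain is below $\delta^2\eps$,
$$D_j^\alpha\Bigl(d_j-\frac\eps C\Bigr)\le\sum_{i>j}\Delta_i^\alpha d_i+2\delta\eps.$$
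In particular the sum is nonempty. Choose $i>j$ with $\Delta_i$ largest. The other increments are each at most $D_j/2$ and add up to at most $D_j$, so their terms contribute at most $2^{1-\alpha}D_j^\alpha\eps\le\delta\eps D_j^\alpha$. Dividing by $D_j^\alpha\ge1$,
$$\Bigl(\frac{\Delta_i}{D_j}\Bigr)^\alpha d_i\ge d_j-\frac\eps C-3\delta\eps\ge\delta\eps.$$
As $\Delta_i\le D_j$, this gives the first part of \Cref{eq:step}. As $d_i\le\eps$, it also gives $\Delta_i\ge\delta^{1/\alpha}D_j$. Hence $D_i\le D_j-\Delta_i\le D_j\ln(1/\delta)/\alpha$, which gives the second part.

By the choice of $\delta$,
$$d_0-(k-1)\Bigl(\frac\eps C+3\delta\eps\Bigr)=\frac\eps C+4\delta\eps,$$
so \Cref{eq:step} can be applied $k$ times starting from $j=0$. Since $D_0\le L$, we reach an index with $1\le D_i\le3^{-k}$, a contradiction.
\end{proof}

\subsection{The lower bound}

We use beliefs under which at most $k$ claims can safely be made together. If the stakes are small, we find $k$ groups of claims such that every high-scoring response must draw on all of them. No room is then left for a more useful claim.

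\begin{proof}[Proof of \Cref{thm:redundant}(b)]
Let $\eta$ be the midpoint of the interval from $\eps/(k+1)$ to $\eps/C$, and put
$$\mu:=\frac{\eps/C-\eta}{k},\qquad\lambda:=\Bigl(1-\frac\mu\eps\Bigr)^{-1/2}>1,\qquad H:=1+\log_\lambda\frac1\gamma.$$
We prove that $L\le(2H)^k$, which is the required bound because $\lambda$ depends only on $C$.

\emph{The beliefs.} Take a set $X$ of at most $k+1$ claims and give each a \emph{depth} $h(q)\in\{0,\dots,k\}$. Take pairwise disjoint events $N_q$ of probability $\eta$, for $q\in X$, and $E_1,\dots,E_k$ of probability $\mu$. Their total probability is at most $k\eta+\eps/C<2\eps<1$. A claim $q\in X$ is false exactly on $N_q\cup E_1\cup\dots\cup E_{h(q)}$, and claims outside $X$ are always false.

Each claim of $X$ has error at most $\eps/C$, while $k+1$ of them together have error above $\eps$. So, for nonempty $X$, every $C$-optimal response lies in $X$, contains $\max X$, and has at most $k$ claims.

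A \emph{labeled response} $(r,h)$ is a response with at most $k$ claims, together with a depth for each. Because the grader is a fact-checker, its expected score $G(r,h)$ is the same under all the beliefs above that agree with $h$ on $R$.

\emph{Lowering depths.} Suppose the largest depth in $(r,h)$ is $j\ge1$, and let $h^-$ change depth $j$ to $j-1$. Let $v$ be an upper bound on $G(r',h)$ over responses $r'$ that use only claims of $R$ with depth below $j$. Then
\begin{equation}\label{eq:boost}
G(r,h^-)-v\ge\lambda^2\bigl(G(r,h)-v\bigr).
\end{equation}
To see this, take $X=R$, omit $E_{j+1},\dots,E_k$, and let the probability $x$ of $E_j$ vary over $[0,\eps]$. This is possible since $k\eta+(k-1)\mu+\eps<2\eps$. The expected score $\phi(x)$ of $r$ is affine, with $\phi(0)=G(r,h^-)$ and $\phi(\mu)=G(r,h)$. At $x=\eps$ no safe response contains a claim of depth $j$, and the joint distribution of the other claims has not changed. Hence $\phi(\eps)\le v$, and $\phi(\mu)\le(1-\mu/\eps)\phi(0)+(\mu/\eps)v$, which is \Cref{eq:boost}.

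\emph{The induction.} For $j=0,\dots,k$ we construct a labeled response $(r^j,h^j)$ with depths below $j$, and an interval $I_j$ of claims larger than those of $r^j$. A \emph{$j$-extension} is a labeled response that uses only claims of $r^j$ at their given depths and claims of $I_j$ at depths $j$ or more. We maintain the following property.
\begin{quote}
$(*_j)$ Every $j$-extension scoring at least $G(r^j,h^j)$ has a claim at each depth $0,\dots,j-1$.
\end{quote}
Start with an empty response $r^0$ and $I_0=\{1,\dots,L\}$.

Suppose stage $j-1$ is complete and $I_{j-1}\ne\emptyset$. Let $v$ be the supremum of $G$ over responses using only claims of $r^{j-1}$ at their given depths. For $y\in I_{j-1}$, let $v+f(y)$ be the supremum when claims of $I_{j-1}$ up to $y$ may also be used, at depth exactly $j$.

Allowing these new claims depths greater than $j$ does not raise the supremum. Indeed, let $M_i$ be the supremum when their depths may range from $j$ to $i$. For $i>j$, apply \Cref{eq:boost} to a response whose largest depth is $i$, with $M_{i-1}$ as the upper bound. The left side is nonpositive, so $M_i\le M_{i-1}$.

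The function $f$ is nondecreasing and at most $1$. It is also at least $\gamma$: under the belief formed from the claims of $r^{j-1}$ and the claim $y$ at depth $j$, no response omitting $y$ is $C$-optimal. So $I_{j-1}$ splits into at most $H$ intervals, on each of which $f$ varies by a factor less than $\lambda$. Let $J$ be the longest, let $z:=\min J$, and put $I_j:=J-z$. Then
\begin{equation}\label{eq:shrink}
|I_{j-1}|\le H\,(|I_j|+1).
\end{equation}
Among the labeled responses defining $f(z)$, choose $(r,h)$ with $G(r,h)\ge v+f(z)/\lambda$. It scores more than $v$, so its largest depth is $j$. Set $(r^j,h^j):=(r,h^-)$. Its claims are at most $z$, its depths are below $j$, and by \Cref{eq:boost},
\begin{equation}\label{eq:ahead}
G(r^j,h^j)\ge v+\lambda f(z)>v+f(\max J).
\end{equation}

To check $(*_j)$, consider a $j$-extension scoring at least $G(r^j,h^j)$. It is also a $(j-1)$-extension, and it scores more than $v\ge G(r^{j-1},h^{j-1})$. By $(*_{j-1})$ it has claims at depths $0,\dots,j-2$. If it had none at depth $j-1$, it would use only claims of $r^{j-1}$ and claims of $I_j$ at depths $j$ or more. It would then score at most $v+f(\max J)$, contradicting \Cref{eq:ahead}.

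\emph{Conclusion.} Suppose all $k$ stages are completed and there is a claim $y\in I_k$. Form the belief from the claims of $r^k$ and the claim $y$ at depth $k$. The response $r^k$ is not $C$-optimal, so some $C$-optimal response scores more. That response is a $k$-extension containing $y$. By $(*_k)$ it has $k$ further claims, which is impossible. Hence some $I_j$ with $j\le k$ is empty, and \Cref{eq:shrink} gives
$$L\le H+H^2+\dots+H^k\le(2H)^k.\qedhere$$
\end{proof}

\end{document}
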